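# Accelerating data-dependent gradient sparsification: from one node to many

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient sparsification saves communication when a few entries carry much of a gradient's energy. Khirirat, Magnússon, Aytekin and Johansson quantified this for a single node: if the top $T$ entries always carry a fraction $\bar\alpha_T$ of the energy, then $\bar\alpha_T^{-1}\kappa\log(1/\epsilon)$ iterations suffice at condition number $\kappa$. We improve this to $\bar\alpha_T^{-1}\sqrt\kappa\log(1/\epsilon)$, up to logarithmic factors, by adding $T$ bits and one scalar to each message. The bound for convex problems improves in the same way. We then obtain these rates on any number of nodes with arbitrarily different data, using $T$ scalars per node and round. Only the average loss needs to be convex and smooth, and only its gradient needs to be compressible. Neither method is given $\bar\alpha_T$, and the dimension otherwise enters only through logarithms.

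## 1 Introduction

Large models are trained over networks in which sending a gradient can cost more than computing it. A common remedy is to send only the $T$ largest of its $d$ entries. In the worst case this multiplies the iteration count by $d/T$, and nothing is gained. Khirirat et al. [1] explained the gains seen in practice by replacing $d/T$ with $1/\bar\alpha_T$, where $\bar\alpha_T$ is the smallest fraction of gradient energy retained during the run. Their theorem concerns an unaccelerated method on one node.

Existing tools do not remove either restriction while keeping this factor. Accelerated methods for unbiased compressors [2, 3] pay for the compressor's variance, which can be of order $d$ even when $\bar\alpha_T\ge1/2$. Accelerated methods for biased compressors [4–6] compress residuals, about which $\bar\alpha_T$ says nothing.

One can also regard a sparsified gradient as having relative error $\sqrt{1-\bar\alpha_T}$. The recent bounds [7, 8] for that model are unaccelerated at a fixed error level. Vasin and Gasnikov [9] show, for a class of first-order methods, that a fixed relative error rules out the $\sqrt\kappa$ rate.

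With several nodes, averaging locally sparsified gradients can diverge [10]. Linear sketches can locate the large entries of the average, but the analysis in [11] uses the worst-case factor $d/T$. Random directional derivatives give nearly dimension-free rates in $\ell_1$ geometry, but their accelerated version pays a factor $\sqrt d$ [12].

**Contributions:** For $L$-smooth convex objectives, we improve the data-dependent bounds in Theorems 1 and 2 of [1] as follows:

$$
\frac{\kappa}{\bar\alpha_T}\log\frac{\epsilon_0}{\epsilon}\ \longrightarrow\ \tilde O\Big(\frac{\sqrt\kappa}{\bar\alpha_T}\log\frac{\epsilon_0}{\epsilon}\Big),
\qquad
\frac{2LR^2}{\bar\alpha_T\epsilon}\ \longrightarrow\ \tilde O\Big(\frac1{\bar\alpha_T}\sqrt{\frac{LR^2}{\epsilon}}\Big).
$$

Here $\epsilon_0$ bounds the initial gap and $R$ bounds the distance from the iterates to a minimizer. We first prove an accelerated descent lemma in a norm adapted to sparsity. We then apply it to a) sparsification, b) sparsification with quantization, and c) multiple nodes. The last case rests on a method for tracking the average gradient at an amortized cost of $\tilde O(T)$ scalars per step. We do not improve the non-convex bound of [1].

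**Notation:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_p$ is the $\ell_p$ norm. We fix $q=2+2\ln d$ and $p=q/(q-1)$. Throughout, $F:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $F^\star$ at $x^\star$. Its linearization at $w$ is $F_w(x)=F(w)+\langle\nabla F(w),x-w\rangle$. For $\mu$-strongly convex $F$ we put $\kappa=L/\mu$. The logarithms hidden by $\tilde O$ are specified in Appendix B.

## 2 Background

### 2.1 Gradient Compression

Let $Q_T(g)$ keep the $T$ entries of $g$ that are largest in magnitude. Define

$$
\alpha_x(T)=\frac{\|Q_T(\nabla F(x))\|^2}{\|\nabla F(x)\|^2}\ \ge\ \frac Td,
$$

with value $1$ at a minimizer. For a run of an algorithm, $\bar\alpha_T$ is the minimum of $\alpha_x(T)$ over the points at which gradients are evaluated. Our inner procedures use a guess $a\in[1/(2d),1]$ for this number. We call $x$ *regular* if $\alpha_x(T)\ge a$.

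### 2.2 Communication Cost

As in [1], gradients are evaluated only at points known to the master, transmitted scalars are treated as exact, and local computation is not counted. We also assume shared randomness. In one *round*, each worker sends a message and the master replies. It suffices for the master to return the average message, since every node can then reproduce the iterates.

We keep $T$ fixed. For an affine cost $C(t)=c_0+c_1t$, this loses little against the dynamic tuning of [1]. Indeed, suppose $T=c_0/c_1$ is an integer in $[1,d]$. Since $\alpha_x(t)\le\max\{1,t/T\}\,\alpha_x(T)$, we have $\alpha_x(t)/C(t)\le2\alpha_x(T)/C(T)$ for every $t$ and $x$.

### 2.3 Key Idea: A Smooth Sparsifier

An unbiased gradient estimate built from $T$ random projections has Euclidean variance of order $d/T$ times the gradient energy. This noise is spread over all coordinates, so it is small in a norm that sees only the largest entries. We accumulate momentum in such a norm.

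Let $|x|_*^2=\|x\|^2+\|x\|_p^2/T$, and let $|\cdot|$ be its dual norm. Define

$$
\psi(x)=\tfrac12|x|_*^2,\qquad \phi(u)=\tfrac12|u|^2,\qquad \widetilde Q=\nabla\phi,
$$

$$
\Gamma_h(x,u)=\psi(x)/h+h\phi(u)+\langle u,x\rangle\qquad(h>0).
$$

The map $\widetilde Q$ is a smooth counterpart of $Q_T$, which away from ties is the gradient of $\frac12\|Q_T(\cdot)\|^2$.

**Lemma 1.** *The following statements hold.*

*(a) We have $|g|^2=\min_{b+c=g}\{\|b\|^2+T\|c\|_q^2\}$ and $\|Q_T(g)\|^2\le2|g|^2$. If $x$ is $T$-sparse, then $|x|_*^2\le2\|x\|^2$.*

*(b) The map $\widetilde Q$ is odd and homogeneous of degree one. It satisfies $|\widetilde Q(u)|_*=|u|$, $\langle u,\widetilde Q(u)\rangle=|u|^2$, and*
$$\phi(u+v)\le\phi(u)+\langle\widetilde Q(u),v\rangle+\tfrac q2|v|^2.$$

*(c) We have*
$$2h\,\Gamma_h(x,u)\ge\max\Big\{(|x|_*-h|u|)^2,\ \|x+h\widetilde Q(u)\|^2,\ \tfrac1q|x+h\widetilde Q(u)|_*^2\Big\}.$$

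Let $\xi_1,\xi_2,\dots$ be shared standard Gaussian vectors, drawn afresh for each use. We use the one-bit estimator familiar from compressed sensing [13], and a linear sketch that takes $B$ rounds of $T$ scalars:

$$
\mathcal B(v)=\sqrt{\frac\pi2}\,\frac{\|v\|}{T}\sum_{k=1}^T\operatorname{sign}\langle\xi_k,v\rangle\,\xi_k,
\qquad
\mathcal L_B(v)=\frac1{BT}\sum_{k=1}^{BT}\langle\xi_k,v\rangle\,\xi_k .
$$

**Lemma 2.** *Both estimators are unbiased, and*
$$\mathbf E|\mathcal B(v)|^2\le5q\|v\|^2,\qquad \mathbf E|\mathcal L_B(v)-v|^2\le\frac{3q}{B}\|v\|^2.$$

## 3 Accelerated Sparsification

We state the acceleration mechanism in a form that will also serve multiple nodes.

A *step routine*, called at a point $y$, evaluates gradients at one or more points, the last of which is $w$. It chooses a new point $x^+$ and then draws an estimate $\hat g$ of $g=\nabla F(w)$. Let $I$ indicate that all its evaluation points are regular.

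The routine has *parameters* $(h,\rho,\nu)$, with $h\ge1/L$ and $\rho\ge1$, if some quantity $S\ge0$, determined before $\hat g$ is drawn, satisfies the following conditions.

- **(S1)** $\mathbf E\big[I\,(F(x^+)-F_w(y)+S)\big]\le\nu\,(F(y)-F^\star)$.
- **(S2)** $|x^+-y|_*^2\le hS$.
- **(S3)** Conditionally on everything before $\hat g$ is drawn, $\mathbf E\hat g=g$. If $I=1$, then also $\mathbf E|\hat g|^2\le\rho S/h$.

Choose $\Lambda\ge800q\rho$ and set

$$H=\Lambda h,\qquad \tau=(2q\rho\Lambda)^{-1/2},\qquad k_0=\lceil2\tau^{-1}\ln\Lambda\rceil.$$

Starting from $x^0$ and $u^0=0$, iterate:

**Step 1:** $z^k=x^0-(1-\tau)H\widetilde Q(u^k)$ and $y^k=(1-\tau)x^k+\tau z^k$.

**Step 2:** Call the routine at $y^k$ to obtain $w^k$, $x^{k+1}$ and $\hat g^k$.

**Step 3:** $u^{k+1}=(1-\tau)u^k+\tau\hat g^k$.

A *run* stops at an independent uniform index $k\in\{k_0,\dots,2k_0-1\}$ and outputs $w=w^k$. Let $\mathcal R$ be the event that all its evaluation points are regular.

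**Lemma 3.** *If $\nu\le1/(4LH\Lambda)$, then the value of $S$ in the last call satisfies*
$$\mathbf E[\mathbf 1_{\mathcal R}S]\le12\,(F(x^0)-F^\star)/\Lambda.$$

The iteration is a linear coupling [14] applied to a regularized objective. Pairing a greedy step with a random momentum step appears in [15], and random directions in $\ell_p$ geometry appear in [12]. Regularizing in order to make gradients small follows [16, 17].

What matters here is that Lemma 3 contains no distance to the solution. That distance, measured by $|\cdot|_*$, could bring back the factor $d/T$. We instead obtain a small gradient, and regularity converts it to the Euclidean norm.

For a single worker, let $g=\nabla F(y)$ and use the routine

$$
w=y,\qquad x^+=y-\tfrac1LQ_T(g),\qquad \hat g=\mathcal B(g).\tag{1}
$$

Its message consists of $Q_T(g)$, the scalar $\|g\|$, and $T$ bits.

**Proposition 1.** *For every $A\ge1$, a run with routine (1) and a suitable $\Lambda$ takes $O(a^{-1}\sqrt A\,\ln^3(2dA))$ rounds and satisfies*
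$$
\mathbf E\big[\mathbf 1_{\mathcal R}\|\nabla F(w)\|^2\big]\le L\,(F(x^0)-F^\star)/A.\tag{2}
$$

### 3.1 Benefits of acceleration

Restarting the method and halving the guess $a$ when necessary gives Table 1.

| Method | $\mu$-convex | Convex | Convex, $\lVert\nabla F\rVert^2\le\epsilon$ |
|---|---|---|---|
| One node [1] | $\frac{\kappa}{\bar\alpha_T}\log\frac{\epsilon_0}\epsilon$ | $\frac1{\bar\alpha_T}\frac{LR^2}\epsilon$ | $\frac1{\bar\alpha_T}\frac{L\epsilon_0}\epsilon$ |
| One or many nodes (Theorems 1, 2) | $\frac{\sqrt\kappa}{\bar\alpha_T}\log\frac{\epsilon_0}\epsilon$ | $\frac1{\bar\alpha_T}\sqrt{\frac{LR^2}\epsilon}$ | $\frac1{\bar\alpha_T}\sqrt{\frac{L\epsilon_0}\epsilon}$ |

*Table 1: Rounds needed with messages of $O(T)$ numbers. Constants are omitted, as are logarithmic factors in the second row. Appendix B gives the formal statements.*

In both rows, $\bar\alpha_T$ is measured along the method's own run, so its two values need not coincide. Any lower bound that holds throughout space applies to both. The bound $T/d$ recovers, up to logarithms, the accelerated worst-case rate of [5].

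Unbiased sparsification can already be accelerated [2], with $\alpha_x(T)$ replaced by the variance parameter $\omega(T)=\|g\|^2/\sum_l(g_l^2/p_l)$ of [1]. Here the sampling probabilities $p_l$ sum to $T$. The Cauchy–Schwarz inequality gives $\omega(T)\le\alpha_x(T)$ and $\omega(T)\le T\|g\|^2/\|g\|_1^2$.

The gap can be arbitrarily large. Split $x$ into blocks $x_0,\dots,x_k\in\mathbb R^T$, and let

$$F(x)=G\big(x_0+k^{-1/2}(x_1+\dots+x_k)\big)$$

for a smooth convex $G$. Every gradient has the form $(v,v/\sqrt k,\dots,v/\sqrt k)$. Hence $\alpha_x(T)\ge1/2$ everywhere, whereas $\omega(T)\le2T/k$.

## 4 Accelerated Sparsification + Quantization

The quantized step of [1] also fits routine (1). Let $\sigma$ contain the signs of the top $T$ entries of $g$, with $\operatorname{sign}0=1$, and zeros elsewhere. Replace $Q_T(g)$ by $v=\langle g,\sigma\rangle\sigma/T$. Then

$$\langle g,v\rangle=\|v\|^2=\beta(T)\|g\|^2,$$

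where $\beta(T)\ge1/d$ is the descent measure of [1].

Our single-node proof uses only this identity and the $T$-sparsity of $v$. Proposition 1 therefore remains true when regularity means $\beta(T)\ge a$. A message now consists of $T$ indices, $2T$ bits and two scalars.

## 5 Accelerated Sketching: Multiple Nodes

Let $F=\frac1n\sum_jf_j$, where node $j$ holds $f_j$. The local functions need only be differentiable. By linearity, the nodes can compute $\mathcal L_B(v)$ in $B$ rounds whenever $v$ is a linear combination of past gradients of $F$.

Sketching each gradient from scratch to the accuracy we need would take $\tilde O(1/a)$ rounds per step. We avoid this cost through cocoercivity. For $g=\nabla F(w)$ and $g'=\nabla F(w')$,

$$
\|g-g'\|^2\le L\langle g-g',w-w'\rangle\le L\,(|g|+|g'|)\,|w-w'|_*.\tag{3}
$$

Thus the *squared* change of the gradient grows only linearly with the length of the path. We exploit this by sketching differences on dyadic time scales, a device related to nested variance reduction [18].

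Let $m$ be the power of two in $[1/a,2/a)$, and put $K=1+\log_2m$. Consider a window of points $w_1,\dots,w_m$ with gradients $g_i$. Let $\bar g_{\ell,b}$ be the average of $g_i$ over the block $(b-1)2^\ell<i\le b2^\ell$, and let $\bar g_{\ell,0}=0$. Define

$$
v_{\ell,b}=\bar g_{\ell,b}-\bar g_{\ell+1,\lfloor b/2\rfloor},\qquad\text{so that}\qquad g_i=\sum_{\ell=0}^{K-1}v_{\ell,\lfloor i/2^\ell\rfloor}.
$$

Fix an integer $M$. At time $b2^\ell$, sketch $v_{\ell,b}$ using $B=mM$ rounds if $b=1$, and $B=2^\ell M$ rounds if $b\ge2$. Substituting the sketches in the sum gives an estimate $\tilde g_i$. Each level costs at most $2mM$ rounds, so the window costs at most $2KMm$.

**Lemma 4.** *Allow each of $w_1,\dots,w_{m+1}$ to depend on earlier sketches. Let $I_1\ge\dots\ge I_m$ be indicators such that $I_i$ is determined before the sketches at time $i$, and $I_i=1$ only if $w_i$ is regular. Then*
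$$
\sum_{i=1}^m\mathbf E\big[I_i|\tilde g_i-g_i|^2\big]\le\frac{27qK^2}{M}\sum_{i=1}^m\mathbf E\big[I_i\big(|g_i|^2+L^2|w_{i+1}-w_i|_*^2\big)\big].
$$

We use these estimates to take an inexact proximal step, in the spirit of [19], by a generalized conditional gradient iteration [20]. Given $\nu>0$, set

$$
\eta=\frac mL,\qquad\theta=\frac1{4m},\qquad M=\lceil10368\,q^3K^2\rceil,\qquad N=64m\lceil\ln(1+1/\nu)\rceil.
$$

The routine at $y$ is as follows.

**Step 1:** Draw $t^*\in\{1,\dots,N\}$ with probability proportional to $\pi_t=(1-\theta/16)^{-t}$.

**Step 2:** Starting from $w_1=y$, and opening a new window every $m$ steps, iterate
$$w_{t+1}=(1-\theta)w_t+\theta\big(y-\eta\widetilde Q(\tilde g_t)\big).$$

**Step 3:** Stop at $x^+=w=w_{t^*}$ and draw $\hat g=\mathcal L_{\lceil q\rceil m}(\nabla F(w))$.

**Lemma 5.** *This routine has parameters $(2m/L,\,112,\,\nu)$. When $I=1$, its quantity $S$ also satisfies $\|\nabla F(w)\|^2\le8LS$.*

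**Proposition 2.** *For every $A\ge1$, a run with this routine and suitable $\Lambda$ and $\nu$ satisfies (2). It takes $O(a^{-1}\sqrt A\,\ln^9(2dA))$ rounds, in each of which every node sends and receives $T$ scalars.*

## 6 Conclusions

The data-dependent gain of sparsification is compatible with acceleration and with arbitrary heterogeneity between nodes. The results are theoretical, and the constants and logarithmic factors are large, especially for multiple nodes. We have not proved a matching lower bound. Reducing these factors and treating non-convex objectives on multiple nodes remain open.

## A Proofs of Lemmas and Propositions

All updates have at most linear growth and all sketch vectors are Gaussian, so every expectation below is finite.

### A.1 Proof of Lemma 1

The function $\phi$ is the conjugate of $\psi$. The conjugate of a sum is an infimal convolution, which gives the formula in (a). For $T$-sparse $x$ we have $\|x\|_p^2\le\|x\|_1^2\le T\|x\|^2$, so $|x|_*^2\le2\|x\|^2$. Consequently,
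$$\|Q_T(g)\|^2=\langle g,Q_T(g)\rangle\le\sqrt2\,|g|\,\|Q_T(g)\|.$$

For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [21]. Since $p-1\ge1/q$, the function $\psi$ is $1/q$-strongly convex for $|\cdot|_*$. It is also $1$-strongly convex for $\|\cdot\|$. Its conjugate is therefore $q$-smooth for $|\cdot|$. The other claims in (b) hold for the gradient of any differentiable half squared norm.

The first bound in (c) follows from $\langle u,x\rangle\ge-|u||x|_*$. The other two follow from strong convexity, because $\Gamma_h(\cdot,u)$ attains its minimum $0$ at $-h\widetilde Q(u)$. ∎

### A.2 Proof of Lemma 2

Assume $v\ne0$, and let $t_k=\langle\xi_k,v\rangle/\|v\|$. Let $\zeta^\perp$ be the projection onto $v^\perp$ of an independent standard Gaussian vector $\zeta$. Jensen's inequality and the Gaussian moment bound $\mathbf E|\zeta_1|^q\le(q-1)^{q/2}$ give
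$$\mathbf E\|\zeta^\perp\|_q^2\le\mathbf E\|\zeta\|_q^2\le d^{2/q}(q-1)\le e(q-1).$$

In distribution,
$$
\mathcal B(v)=\sqrt{\tfrac\pi2}\Big(\frac{\sum_k|t_k|}{T}\,v+\frac{\|v\|}{\sqrt T}\,\zeta^\perp\Big),\qquad
\mathcal L_B(v)=\frac{\sum_kt_k^2}{BT}\,v+\frac{\|v\|(\sum_kt_k^2)^{1/2}}{BT}\,\zeta^\perp .
$$
Both have mean $v$. Apply Lemma 1(a), measuring the component along $v$ in $\|\cdot\|$ and the other component in $\|\cdot\|_q$. This yields
$$
\mathbf E|\mathcal B(v)|^2\le\tfrac\pi2\big(1+e(q-1)\big)\|v\|^2,\qquad
\mathbf E|\mathcal L_B(v)-v|^2\le\frac{2/T+e(q-1)}{B}\|v\|^2,
$$
which imply the stated bounds. ∎

### A.3 Proof of Lemma 3

Translate so that $x^0=0$, and put $\Delta=F(0)-F^\star$. Let $z^\circ$ minimize $\Psi=F+\psi/H$, and let $g^\circ=\nabla F(z^\circ)$. Then $z^\circ=-H\widetilde Q(g^\circ)$, and convexity gives
$$H|g^\circ|^2=-\langle g^\circ,z^\circ\rangle\le\Delta.$$
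Define
$$P_k=\Psi(x^k)-\Psi(z^\circ)+\Gamma_H(z^\circ,u^k)\ge0.$$
We have $P_0=F(0)-F(z^\circ)\le\Delta$. Fix an iteration and omit its index.

*Size of $y$.* Convexity of $F$ gives $\Psi(x)-\Psi(z^\circ)\ge\Gamma_H(x,g^\circ)$. By Lemma 1(c), both $|x|_*$ and $H|u|$ are at most $H|g^\circ|+\sqrt{2HP}$. Since $|z|_*\le H|u|$,
$$|y|_*^2\le2H(\Delta+2P).\tag{4}$$
Using smoothness at $0$, the bound $\|\nabla F(0)\|^2\le2L\Delta$, and $LH\ge1$, we also get
$$F(y)-F^\star\le2\Delta+L\|y\|^2\le4LH(\Delta+2P).\tag{5}$$

*One iteration.* Apply Lemma 1(b) at $(1-\tau)u$:
$$H\phi(u^+)\le(1-\tau)^2H\phi(u)-\tau\langle\hat g,z\rangle+\tfrac12qH\tau^2|\hat g|^2.$$
We have $\psi(z)/H=(1-\tau)^2H\phi(u)$ and $(1+\tau)(1-\tau)^2\le1-\tau$. Therefore
$$
\Gamma_H(z^\circ,u^+)\le(1-\tau)\Gamma_H(z^\circ,u)+\tau\Big[\langle\hat g,z^\circ-z\rangle+\frac{\psi(z^\circ)-\psi(z)}H\Big]+\tfrac12qH\tau^2|\hat g|^2 .
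$$
Since $F_w\le F$ is affine and $\psi$ is convex,
$$
F_w(y)+\frac{\psi(y)}H\le(1-\tau)\Psi(x)+\tau\Psi(z^\circ)-\tau\Big[\langle g,z^\circ-z\rangle+\frac{\psi(z^\circ)-\psi(z)}H\Big].
$$
Add these inequalities and average over $\hat g$. The brackets cancel. When $I=1$, condition (S3) and the choice of $\tau$ give
$$
\mathbf E_{\hat g}P^+\le(1-\tau)P+F(x^+)-F_w(y)+\frac{\psi(x^+)-\psi(y)}H+\frac S4 .
$$
Put $r=|x^+-y|_*$. By Young's inequality, $H\ge4h$, (S2) and (4),
$$
\frac{\psi(x^+)-\psi(y)}H\le\frac{r|y|_*}H+\frac{r^2}{2H}\le\frac{r^2}{4h}+\frac{2h|y|_*^2}{H^2}\le\frac S4+\frac4\Lambda(\Delta+2P).
$$
Now multiply by $I$ and use (S1) and (5). Conditionally on the history before the call,
$$
\mathbf E\big[I(P^++S/2)\big]\le(1-\tau)P+\frac5\Lambda(\Delta+2P)\le\Big(1-\frac\tau2\Big)P+\frac{5\Delta}\Lambda .
$$
The last inequality holds because $\Lambda\ge800q\rho$ implies $\tau\ge20/\Lambda$.

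*Summation.* Let $J_k$ indicate that calls $0,\dots,k-1$ used only regular points. Put $U_k=\mathbf E[J_kP_k]$ and $V_k=\mathbf E[J_{k+1}S^k]$. Then
$$U_{k+1}+V_k/2\le(1-\tau/2)U_k+5\Delta/\Lambda.$$
It follows that $U_{k_0}\le\Delta/\Lambda+10\Delta/(\tau\Lambda)\le11\Delta/(\tau\Lambda)$. Summing over the next $k_0$ iterations gives
$$
\frac1{k_0}\sum_{k=k_0}^{2k_0-1}V_k\le\Big(\frac{22}{\tau k_0}+10\Big)\frac\Delta\Lambda\le\frac{12\Delta}\Lambda,
$$
since $\tau k_0\ge2\ln1600>11$. The left side equals $\mathbf E[\mathbf 1_{\mathcal R}S]$. ∎

### A.4 Proof of Proposition 1

Let $v$ be $Q_T(g)$, or the quantized vector of Section 4, and set $S=\|v\|^2/(2L)$. Smoothness and $\langle g,v\rangle=\|v\|^2$ give (S1) with $\nu=0$. Lemma 1(a) gives (S2) with $h=4/L$. At a regular point $\|g\|^2\le2LS/a$, so Lemma 2 gives (S3) with $\rho=40q/a$.

Take $\Lambda=\max\{24A/a,\,800q\rho\}$. Lemma 3 yields (2). The number of rounds is at most
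$$2k_0=O\big(a^{-1}q(\sqrt A+q)\ln(2dA)\big).\qquad∎$$

### A.5 Proof of Lemma 4

Put $r_i=L|w_{i+1}-w_i|_*$ and $c_i=|g_i|^2+r_i^2$. Fix a level $\ell$ and let $k=2^\ell$. Let $W_b$ be the set of indices occurring in $v_{\ell,b}$. It is an interval of at most $3k$ indices ending at $bk$, and each index belongs to at most three of these sets.

The sketch of $v_{\ell,b}$ is used at most $k$ times, all at or after time $bk$. By Lemma 2, its squared errors, weighted by the indicators, have total expectation at most
$$\frac{3qk}{B}\,\mathbf E\big[I_{bk}\|v_{\ell,b}\|^2\big].\tag{6}$$

For $b\ge2$, the vector $v_{\ell,b}$ is a difference of two block averages. Jensen's inequality, (3) and Cauchy–Schwarz give
$$
\|v_{\ell,b}\|^2\le\frac2k\sum_{i\in W_b}|g_i|\sum_{i\in W_b}r_i\le3\sum_{i\in W_b}c_i .
$$
For $b=1$ and $I_k=1$, regularity and Lemma 1(a) give
$$\|v_{\ell,1}\|^2\le\frac1k\sum_{i\le k}\|g_i\|^2\le\frac{2m}k\sum_{i\in W_1}c_i.$$

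We have $I_{bk}\le I_i$ on $W_b$. In both cases, (6) is therefore at most $(9q/M)\sum_{i\in W_b}\mathbf E[I_ic_i]$. Each level thus contributes at most $(27q/M)\sum_i\mathbf E[I_ic_i]$.

Finally, $|\tilde g_i-g_i|^2$ is at most $K$ times the sum of the squared errors over the $K$ levels. ∎

### A.6 Proof of Lemma 5

Translate so that $y=0$. Since $t^*$ is independent of the sketches, we may analyze all $N$ steps. Let $I_t$ indicate that $w_1,\dots,w_t$ are regular. Define $\Phi=F+\psi/\eta$ and
$$
D_t=\Phi(w_t)-\min\Phi,\qquad G_t=\Gamma_\eta(w_t,g_t),\qquad \widetilde G_t=\Gamma_\eta(w_t,\tilde g_t),
$$
$$
e_t=\tilde g_t-g_t,\qquad s_t=-\eta\widetilde Q(\tilde g_t)-w_t .
$$
Thus $w_{t+1}=w_t+\theta s_t$. Minimizing $F_{w_t}+\psi/\eta$ shows that $D_t\le G_t$. Lemma 1(c) gives
$$\|s_t\|^2\le2\eta\widetilde G_t,\qquad |s_t|_*^2\le2q\eta\widetilde G_t.\tag{7}$$
By Lemma 1(b) and Young's inequality,
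$$G_t\le\widetilde G_t+\langle e_t,s_t\rangle+\tfrac12q\eta|e_t|^2\le2\widetilde G_t+q\eta|e_t|^2.\tag{8}$$

Smoothness of $F$ and convexity of $\psi$ give
$$
D_{t+1}\le D_t-\theta\widetilde G_t-\theta\langle e_t,s_t\rangle+\tfrac12L\theta^2\|s_t\|^2
\le D_t-\tfrac\theta2\widetilde G_t+2q\eta\theta|e_t|^2 .
$$
Here we used (7), $L\eta\theta=1/4$, and $|e_t||s_t|_*\le\widetilde G_t/4+2q\eta|e_t|^2$. Combining this with (8) and $D_t\le G_t$, we obtain
$$
D_{t+1}\le\Big(1-\frac\theta{16}\Big)D_t-\frac\theta{16}G_t-\frac\theta4\widetilde G_t+3q\eta\theta|e_t|^2 .
$$
Multiply by $\pi_tI_t$ and sum. Since $I_t$ is non-increasing and $D_t\ge0$,
$$
\sum_{t=1}^N\pi_tI_t\Big(\frac{G_t}{16}+\frac{\widetilde G_t}4\Big)\le\frac{D_1}\theta+3q\eta\sum_{t=1}^N\pi_tI_t|e_t|^2.\tag{9}
$$

Within a window, the weights $\pi_t$ vary by a factor of at most $2$. The coefficient in Lemma 4 is at most $1/(384q^2)$. Also, (7) gives $L^2|w_{t+1}-w_t|_*^2\le q\widetilde G_t/(8\eta)$. Applying Lemma 4 in each window, we bound the expectation of the last term of (9) by
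$$\sum_t\pi_t\,\mathbf E\Big[I_t\Big(\frac\eta{64}|g_t|^2+\frac{\widetilde G_t}{512}\Big)\Big].$$
Absorbing the $\widetilde G_t$ terms leaves
$$\sum_t\pi_t\,\mathbf E\big[I_t(G_t-\tfrac\eta4|g_t|^2)\big]\le16D_1/\theta.$$
Since $\sum_t\pi_t=16(\pi_N-1)/\theta\ge16/(\theta\nu)$ and $D_1\le F(y)-F^\star$,
$$\mathbf E\big[I\big(\Gamma_\eta(w,g)-\tfrac\eta4|g|^2\big)\big]\le\nu(F(y)-F^\star).\tag{10}$$

Set $S=\frac\eta4|g|^2+\frac1{2\eta}|w|_*^2$ and $h=2\eta$. Because $F(x^+)-F_w(0)=\langle g,w\rangle$, inequality (10) is (S1). Condition (S2) is immediate.

If $I=1$, then $\|g\|^2\le2m|g|^2\le8LS$. Lemma 2 then gives (S3):
$$\mathbf E|\hat g|^2\le2|g|^2+\frac6m\|g\|^2\le14|g|^2\le\frac{112S}{h}.\qquad∎$$

### A.7 Proof of Proposition 2

Take $\Lambda=\max\{96A,\,89600q\}$ and $\nu=1/(8m\Lambda^2)=1/(4LH\Lambda)$. Lemmas 3 and 5 give (2).

There are at most $2k_0=O(\sqrt A\,\ln^2(2dA))$ calls. Since $m=O(1/a)$ and $K=O(q)$, each call uses at most
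$$2KMN+\lceil q\rceil m=O(a^{-1}\ln^7(2dA))$$
rounds. ∎

## B Iteration Complexities

The algorithms are given $L$, a failure probability $\delta\in(0,1/2]$, and the problem constants appearing in the relevant item below. They are not given $\bar\alpha_T$. Let $\epsilon_0\ge F(x^0)-F^\star$.

### B.1 Analysis for a Single Node

**Theorem 1.** *Let $F$ be convex and $L$-smooth, and put $c=4$. Consider the method of Appendix C with routine (1). Each of the following statements holds with probability at least $1-\delta$, where $\bar\alpha_T$ is the value realized during the execution.*

1. ***Small gradient.*** *If $A=L\epsilon_0/\epsilon\ge1$, the method finds $x$ with $\|\nabla F(x)\|^2\le\epsilon$ in*
$$O\Big(\frac{\sqrt A}{\bar\alpha_T}\ln^c\frac{2dA}\delta\Big)\quad\text{rounds.}$$

2. ***Convex.*** *If $A=LR^2/\epsilon\ge1$ and all evaluation points lie within distance $R$ of $x^\star$, it finds $x$ with $F(x)-F^\star\le\epsilon$ in*
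$$O\Big(\frac{\sqrt A}{\bar\alpha_T}\ln^c\frac{2dA}\delta\Big)\quad\text{rounds.}$$

3. ***Strongly convex.*** *Suppose $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^\star)$ for all $x$, as holds under $\mu$-strong convexity. With $\kappa=L/\mu$ and $s=\lceil\log_2(\epsilon_0/\epsilon)\rceil\ge1$, it finds $x$ with $F(x)-F^\star\le\epsilon$ in*
$$O\Big(\frac{s\sqrt\kappa}{\bar\alpha_T}\ln^c\frac{2d\kappa s}\delta\Big)\quad\text{rounds.}$$

*With the quantized routine of Section 4, the same statements hold with $\bar\alpha_T$ replaced by the smallest realized value of $\beta(T)$.*

### B.2 Analysis for Multiple Nodes

**Theorem 2.** *Let $F=\frac1n\sum_jf_j$ be convex and $L$-smooth, with arbitrary differentiable $f_j$. With the routine of Section 5, all three statements of Theorem 1 hold with $c=10$. Here $\bar\alpha_T$ refers to $\nabla F$, and each node sends and receives at most $T$ scalars per round.*

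## C Proof of Theorems 1 and 2

**One stage.** A stage receives a point $x$, a bound $\bar f\ge F(x)-F^\star$, a number $A\ge1$, and a failure probability $\delta'$. It seeks $w$ with
$$\|\nabla F(w)\|^2\le L\bar f/A.\tag{11}$$

Let $J=1+\lceil\log_2d\rceil$ and $r=\lceil\log_2(2J/\delta')\rceil$. For each guess $a=1,\frac12,\dots,2^{1-J}$ in turn, make $r$ independent runs from $x$. Use Proposition 1 or 2 with $8A$ in place of $A$.

After each run, estimate $\|\nabla F(w)\|^2$. Accept $w$ and end the stage if the estimate is at most $L\bar f/(2A)$. If no output is accepted, return $x$.

A single worker sends the exact norm. Multiple nodes use $k^{-1}\sum_{l\le k}\langle\xi_l,\nabla F(w)\rangle^2$. By the chi-squared tail bound, this has relative error at most $1/2$, except with probability $2e^{-k/32}$. Taking $k=O(\ln(Jr/\delta'))$ makes all estimates this accurate with probability at least $1-\delta'/2$. In that event, every accepted output satisfies (11), and every output with $\|\nabla F(w)\|^2\le L\bar f/(4A)$ is accepted.

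By (2) and Markov's inequality, each run satisfies
$$\Pr\big(\mathcal R\ \text{and}\ \|\nabla F(w)\|^2>L\bar f/(4A)\big)\le\tfrac12 .$$
The probability that this happens in all $r$ runs of some guess is at most $J2^{-r}\le\delta'/2$.

Hence, with probability at least $1-\delta'$, a guess $a$ is abandoned only after a point that is not regular has been met. This implies $\bar\alpha_T<a$. The last guess cannot be abandoned, since every point is regular when $a\le1/d$.

The stage therefore achieves (11), and every guess it uses is at least $\bar\alpha_T/2$. Summing the geometric series of costs bounds its rounds by
$$O\Big(\frac{\sqrt A}{\bar\alpha_T}\ln^c\frac{2dA}{\delta'}\Big),\tag{12}$$
with $c=4$ for Proposition 1 and $c=10$ for Proposition 2.

When several stages are used, each starts at the preceding output, and $\delta$ is divided equally among them. With probability at least $1-\delta$, every stage whose input bound $\bar f$ is valid then satisfies (11) and (12). We work on this event.

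**Proof of item 1.** Use one stage with $\bar f=\epsilon_0$ and $A=L\epsilon_0/\epsilon$.

**Proof of item 2.** For $j=0,1,\dots$, use $\bar f_j=2^{-j-1}LR^2$ and $A_j=4LR^2/\bar f_j$. Smoothness makes the first bound valid. By convexity and (11), the output of stage $j$ satisfies
$$F(w)-F^\star\le R\|\nabla F(w)\|\le R\sqrt{L\bar f_j/A_j}=\bar f_{j+1}.$$
Stop once this bound is at most $\epsilon$. The numbers $A_j$ double, so $\sum_j\sqrt{A_j}=O(\sqrt{LR^2/\epsilon})$. The claim follows from (12).

**Proof of item 3.** Use $s$ stages with $\bar f_j=2^{-j}\epsilon_0$ and $A=\kappa$. The output of stage $j$ satisfies
$$F(w)-F^\star\le\frac{\|\nabla F(w)\|^2}{2\mu}\le\frac{\bar f_j}2=\bar f_{j+1}.$$
Summing (12) over the stages completes the proof. ∎
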